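\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mus}{\mu_{\mathrm{s}}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corol}{Corollary}

\begin{document}

\title{On the Maximum Service Rate of Arbitrary Storage Allocations with Fractional Budgets and Exponential Waiting Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With i.i.d.\ exponential waiting times and an integer storage budget, replication is known to give the highest service rate among quasi-symmetric allocations. We keep the service model and allow every allocation and every real budget $m\ge1$, under both fixed-size and probabilistic access. Let $q$ be the probability that a given node is accessed and $\theta$ the fractional part of $m$. We prove that storing $\fl{m}$ replicas is optimal whenever $q\le1/2$ or $\theta\le1/3$. The threshold $1/2$ is sharp. For fixed $q>1/2$ and $\theta$, all sufficiently large budgets, and enough storage nodes, we show that the quasi-symmetric allocation that cuts the file into $\ell=\fl{1/(1-\theta)}$ pieces is exactly optimal among all allocations. Its gain over replication tends to $(q-1/2)(1-1/\ell)$ times the rate of one node. The case $q=1$ confirms, in these ranges, a conjecture of Leong, Dimakis and Ho on the expected recovery delay.
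\end{abstract}

\section{Introduction}
A distributed storage system (DSS) encodes a file and divides the coded blocks among its nodes. A request reaches a random set of nodes and is served once enough blocks have come back. The way the blocks are divided, called the allocation, determines both whether the request can be served and how long it waits.

Most work on allocations concerns the first question, the probability of recovery \cite{LDH12,Sardari}. There, nodes may have to store unequal amounts at the optimum. The problem is tied to conjectures of Erd\H{o}s and Samuels \cite{Alon}, and this area has recently seen much progress \cite{Ling,WenLv}. These results do not determine the service rate, which is an average of reciprocals of conditional mean delays.

The service rate problem was posed by Noori, Soljanin and Ardakani \cite{NSA}. For exponential waiting times, they proved that minimal spreading, i.e., replication, is optimal under both fixed-size and probabilistic access. Their theorem has two restrictions. The competing allocations are quasi-symmetric, so all nonempty nodes store the same amount. Also, the budget $m$, measured in file sizes, is an integer. The later papers \cite{PS,PNS} add scaled and shifted exponential service, and keep both restrictions.

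The closest work on fractional budgets is by Leong, Dimakis and Ho \cite{LDH11}, and concerns the case where all nodes are accessed. They found the symmetric allocation with the least expected delay for every real budget. They also gave a lower bound on the delay of a general allocation, and conjectured that some symmetric allocation is always optimal.

In this paper, we remove both restrictions of \cite{NSA}. Removing the first alone takes only a short argument based on Wald's identity. The second is the real difficulty: replication wastes the fractional part $\theta$ of the budget, and a code can use it. Let $q$ be the probability that a given node is accessed. In the service model of \cite{NSA}, and for both access models, we prove the following.
\begin{itemize}
\item If $q\le1/2$ or $\theta\le1/3$, replication is optimal among all allocations, with no assumption that the system is large. For $q>1/2$, no allocation gains more than $q-1/2$ times the rate of one node (Theorem~\ref{th:min}).
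\item Let $\ell=\fl{1/(1-\theta)}$. Suppose that there are at least $\fl{m\ell}$ nodes, and that $(2q-1)\fl m$ exceeds a constant depending only on $\theta$. Then storing a fraction $1/\ell$ of the file on each of $\fl{m\ell}$ nodes is optimal among all allocations (Theorem~\ref{th:coded}).
\end{itemize}
The second result shows that neither the threshold $1/2$ nor the gain $q-1/2$ in the first can be improved. Its allocation is the one found in \cite{LDH11} for $q=1$ and symmetric competitors. Setting $q=1$ proves the conjecture of \cite{LDH11} in the stated ranges, though not in full.

The main step is an inequality that trades missing nodes for an exponential deadline. It bounds the service rate under random access by a Laplace transform of the delay under full access, and it is an equality for replication. At $q=1/2$, the deadline has the same rate as a node, and the resulting quantity can be bounded by counting disjoint recovering sets.

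Section~\ref{sec:model} gives the model. Section~\ref{sec:analysis} proves the deadline inequality and other general bounds. Section~\ref{sec:opt} derives the optimal allocations, and Section~\ref{sec:conc} describes what remains open.

\section{System Model and Problem Definition}\label{sec:model}

\subsection{Storage Model}
The set of nodes is $\cN=\{1,\dots,N\}$, and the file has size $1$. The budget is a real number $m\ge1$. We write
\[
a=\fl m,\qquad \theta=m-a,\qquad \ell=\Big\lfloor\frac1{1-\theta}\Big\rfloor,
\qquad\text{so that}\qquad 1-\frac1\ell\le\theta<1-\frac1{\ell+1},
\]
and assume $N\ge a$. For a vector $z$ and a set $S$, let $z(S)=\sum_{i\in S}z_i$. An \emph{allocation} is a vector $x\in[0,1]^N$ with $x(\cN)\le m$. A set $S$ is \emph{recovering} if $x(S)\ge1$. With a maximum distance separable code, these are exactly the sets that can decode the file. No code can decode from less data, so our upper bounds hold for all codes.

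For a positive integer $\alpha$ with $\fl{m\alpha}\le N$, the \emph{quasi-symmetric} allocation $x^{(\alpha)}$ stores $1/\alpha$ on each of $\fl{m\alpha}$ nodes and nothing elsewhere. \emph{Minimal spreading} is $x^{(1)}$, which consists of $a$ replicas.

\subsection{Data Access Model}
A request reaches a random set $\cA\subseteq\cN$. Under \emph{fixed-size access}, $\cA$ is a uniformly random $r$-subset, and we put $q=r/N$. Under \emph{probabilistic access}, each node is missed independently with probability $p$, and we put $q=1-p$. We assume $q>0$.

\subsection{Service Model}
Node $i$ delivers its whole content after a waiting time $X_i$. The $X_i$ are exponential with rate $\mu$, independent of each other and of $\cA$. For a fixed set $A$, let $S_t=\{i\in A:X_i\le t\}$. The service time and service rate of $A$ are
\[
T_A=\inf\{t:x(S_t)\ge1\},\qquad R(A)=1/\E T_A .
\]
If $A$ is not recovering, then $T_A=\infty$ and $R(A)=0$.

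\subsection{Problem Definition}
As in \cite{NSA}, the average service rate is
\[
\mus(x)=\sum_{A\subseteq\cN}\PP(\cA=A)\,R(A).
\]
We maximize it over all allocations. A set holding $k$ replicas and nothing else has rate $k\mu$, so
\begin{equation}\label{eq:rep}
\mus(x^{(1)})=\mu qa .
\end{equation}
All rates are proportional to $\mu$. We therefore set $\mu=1$, except in the theorems.

\section{Analysis of $\mus(x)$}\label{sec:analysis}
We first replace random access by a deadline, and then collect some facts about full access. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$.

\subsection{Service with a Deadline}
Fix a set $A$ and $\lambda\ge0$. Let $\tau$ be the minimum of $T_A$ and an independent exponential time of rate $\lambda$ (infinite if $\lambda=0$). Define
\[
M_\lambda(A)=\E\tau=\int_0^\infty e^{-\lambda t}\,\PP(T_A>t)\,dt,
\qquad R_\lambda(A)=\frac1{M_\lambda(A)}-\lambda .
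\]
Then $R_0=R$. If $A$ is not recovering, $R_\lambda(A)=0$ for all $\lambda$.

Suppose that $A$ is recovering. For $S\subseteq A$, let $M(S)$ and $Q(S)$ be the expectations of $\tau$ and $\tau^2/2$ when the nodes of $S$ respond at time zero. Both vanish on recovering sets, and $M$ is nonincreasing in $S$. Since $\tau^2/2=\int_0^\tau(\tau-t)\,dt$, the Markov property gives
\begin{equation}\label{eq:nbue}
Q(S)=\E\Big[\int_0^\tau M(S_t)\,dt\ \Big|\ S_0=S\Big]\le M(S)^2 .
\end{equation}
This is the standard moment bound for lifetimes that are new better than used in expectation \cite{BP}. For a function $f$ on the subsets of $A$, put
\[
\nabla_if(S)=f(S)-f(S+i),\qquad Lf(S)=\lambda f(S)+\sum_{i\in A\setminus S}\nabla_if(S).
\]
Conditioning on the first event shows that, on non-recovering sets,
\begin{equation}\label{eq:first}
LM=1,\qquad LQ=M .
\end{equation}

\begin{lem}\label{lem:shape}
If $A$ is recovering, then $-\frac12\le\frac{d}{d\lambda}R_\lambda(A)\le0$ for $\lambda\ge0$. Moreover, for $0\le\lambda\le1$,
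\[
R_\lambda(A)\le(1-\lambda)R_0(A)+\lambda R_1(A)+\frac1{16R_0(A)} .
\]
\end{lem}

\begin{IEEEproof}
Omit $A$, and let primes denote derivatives in $\lambda$. We have $M_\lambda'=-\E\tau^2/2$ and $M_\lambda''=\E\tau^3/3$. Put $y=\E\tau^2/(2M_\lambda^2)$. Jensen's inequality and \eqref{eq:nbue} give $1/2\le y\le1$. The first claim follows from $R_\lambda'=y-1$. Next,
\[
\frac{\E\tau^3}{6}=\E\int_0^\tau t(\tau-t)\,dt=\E\int_0^\tau tM(S_t)\,dt\le yM_\lambda^3 .
\]
Hence
\[
R_\lambda''=\frac{2(M_\lambda')^2}{M_\lambda^3}-\frac{M_\lambda''}{M_\lambda^2}
\ge2M_\lambda(y^2-y)\ge-\frac{M_\lambda}2\ge-\frac1{2R_0}.
\]
So $R_\lambda+\lambda^2/(4R_0)$ is convex. As $\lambda(1-\lambda)\le1/4$, this gives the second claim.
\end{IEEEproof}

The next lemma is the main tool. It compares the deletion of a random node with an increase in the deadline rate.

\begin{lem}\label{lem:delete}
Let $|A|=n\ge2$, and let $\lambda,\lambda'>0$ satisfy $(1+\lambda')/(n-1)=(1+\lambda)/n$. Then
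\[
\sum_{i\in A}R_{\lambda'}(A-i)\le(n-1)R_\lambda(A).
\]
\end{lem}

\begin{IEEEproof}
We may assume that $A$ is recovering, since otherwise both sides vanish. Put $c=(1+\lambda)/n$, so that $\lambda'=\lambda-c$. The symbols $M,Q,L$ refer to $(A,\lambda)$, and $M_*=M(\emptyset)=M_\lambda(A)$. Let $\cD$ be the family of non-recovering subsets of $A$. Throughout the proof, $j$ stands for $|S|$.

For $0\le j\le n-1$, define
\[
w_j=\int_0^\infty e^{-(n-1-j+\lambda')t}(1-e^{-t})^j\,dt .
\]
This is the expected time that the system $(A-i,\lambda')$ spends in a given state $S\in\cD$ with $i\notin S$. Thus
\begin{equation}\label{eq:occ}
M_{\lambda'}(A-i)=\sum_{S\in\cD,\ i\notin S}w_j .
\end{equation}
Integration by parts shows that $(n-1-j+\lambda')w_j$ equals $jw_{j-1}$ for $j\ge1$, and equals $1$ for $j=0$.

Write $\langle f\rangle=\sum_{S\in\cD}w_jf(S)$. Every $f$ that vanishes outside $\cD$ satisfies
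\begin{align}
\sum_{S\in\cD,\ i\notin S}w_j\,(Lf-\nabla_if-cf)(S)&=f(\emptyset),\label{eq:s1}\\
\langle Lf\rangle-(1+c)\langle f\rangle&=f(\emptyset),\label{eq:s2}\\
\langle(j+1)Lf\rangle&=\langle(n+\lambda+cj)f\rangle .\label{eq:s3}
\end{align}
To check these, collect the coefficient of $f(S)$, using that $\cD$ is closed under subsets. On the left of \eqref{eq:s1} (for $i\notin S$) and of \eqref{eq:s2}, it is $(n-1-j+\lambda')w_j-jw_{j-1}=\I\{j=0\}$. On the left of \eqref{eq:s3}, it is $(j+1)(n-j+\lambda)w_j-j^2w_{j-1}=(n+\lambda+cj)w_j$.

Let $g_i=\nabla_iM+cM$. By \eqref{eq:first} and \eqref{eq:s1}, $\sum_{S\in\cD,\,i\notin S}w_j(1-g_i)=M_*$. The Cauchy--Schwarz inequality and \eqref{eq:occ} give
\[
\frac{M_*^2}{M_{\lambda'}(A-i)}\le\sum_{S\in\cD,\ i\notin S}w_j(1-g_i)^2
=M_*-\sum_{S\in\cD,\ i\notin S}w_j(g_i-g_i^2).
\]
Summing over $i$, with $\Phi(S)=\sum_{i\in A\setminus S}(g_i-g_i^2)(S)$, we obtain
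\begin{equation}\label{eq:cs}
\sum_{i\in A}\frac{M_*^2}{M_{\lambda'}(A-i)}\le nM_*-\langle\Phi\rangle .
\end{equation}

On $\cD$, \eqref{eq:first} and the identity $(\nabla_iM)^2=2M\nabla_iM-\nabla_i(M^2)$ yield
\[
\sum_{i\in A\setminus S}\nabla_iM=1-\lambda M,\qquad
\sum_{i\in A\setminus S}(\nabla_iM)^2=2M-\lambda M^2-L(M^2).
\]
Using these, and then $LM=1$ and $cn=1+\lambda$, we find
\begin{align*}
\Phi&=1-\lambda M+c(n-j)M-\big[2M-\lambda M^2-L(M^2)\big]-2cM(1-\lambda M)-c^2(n-j)M^2\\
&=L(M+M^2)-(1+c)(M+M^2)+c\big[(n+\lambda+cj)M^2-(j+1)M\big].
\end{align*}
Apply \eqref{eq:s2} to $f=M+M^2$, and \eqref{eq:s3} to $f=Q$, for which $LQ=M$. By \eqref{eq:nbue},
\[
\langle\Phi\rangle=M_*+M_*^2+c\,\big\langle(n+\lambda+cj)(M^2-Q)\big\rangle\ge M_*+M_*^2 .
\]
Now \eqref{eq:cs} gives $\sum_i1/M_{\lambda'}(A-i)\le(n-1)/M_*-1$. Subtract $n\lambda'$ from both sides and use $n\lambda'+1=(n-1)\lambda$.
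\end{IEEEproof}

\begin{corol}\label{cor:deadline}
In both access models, every allocation satisfies
\[
\mus(x)\le q\,R_{(1-q)/q}(\cN).
\]
\end{corol}

\begin{IEEEproof}
Consider fixed-size access. Fix $\varepsilon>0$. For $r\le n\le N$, put $\lambda_n=(1+\varepsilon)n/r-1>0$, and let $F_n$ be the average of $R_{\lambda_n}(A)$ over all $n$-subsets $A$. Averaging Lemma~\ref{lem:delete} gives $nF_{n-1}\le(n-1)F_n$ for $r<n\le N$. Hence $F_r\le qF_N$. Let $\varepsilon\to0$ and use the continuity of $R_\lambda$ on $[0,\infty)$.

For probabilistic access, add empty nodes until there are $N'$ nodes. This does not change any $R_\lambda$. Apply the fixed-size bound with $r=\lceil qN'\rceil$. As $N'\to\infty$, the law of $\cA\cap\cN$ converges to that of probabilistic access, and both sides of the bound converge.
\end{IEEEproof}

\subsection{Full Access}
From now on, we assume that $\cN$ is recovering, since otherwise $\mus(x)=0$. The symbols $T$, $R$, $R_\lambda$ and $S_t$ refer to $A=\cN$. Note that $S_t$ is also defined for $t>T$. Let $B=S_T$, let $\iota$ be the last node of $B$ to respond, and let $B^-=B-\iota$.

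Every node outside $S_t$ responds at rate one. Hence, for every $\varphi\ge0$,
\begin{equation}\label{eq:rate}
\E\varphi(B^-,\iota)=\int_0^\infty\E\sum_{i\notin S_t}\varphi(S_t,i)\,
\I\{x(S_t)<1\le x(S_t)+x_i\}\,dt .
\end{equation}
We also need the following consequences of Wald's identity.

\begin{lem}\label{lem:wald}
For distinct nodes $i,k$, we have $\PP(i\in B)\le1/R$ and $\PP(i,k\in B)\le2/R^2$. For every nonnegative vector $z$,
\begin{equation}\label{eq:wald}
R\,\E z(B)\le z(\cN)-\tfrac12\,\E[RT\,z(B^-)] .
\end{equation}
\end{lem}

\begin{IEEEproof}
Since $X_i$ has hazard rate one,
\begin{equation}\label{eq:node}
\PP(i\in B)=\E\min(X_i,T)=\E T-\E\big[(T-X_i)\I\{i\in B^-\}\big].
\end{equation}
This is at most $\E T=1/R$. The expected remaining time from any state is at most $\E T$. So the same argument, restarted at $X_i$, gives $\PP(X_i<X_k\le T)\le\PP(i\in B)/R$. This proves the second bound.

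Given $B^-$, $\iota$ and $T$, the waiting times in $B^-$ are independent exponentials conditioned to lie in $[0,T]$. Each has a decreasing density, and hence mean at most $T/2$. Thus \eqref{eq:node} gives $\PP(i\in B)\le1/R-\frac12\E[T\,\I\{i\in B^-\}]$. Multiply by $Rz_i$ and sum over $i$.
\end{IEEEproof}

\section{Optimal Storage Allocation}\label{sec:opt}

\subsection{Optimality of Minimal Spreading}
By Corollary~\ref{cor:deadline}, it remains to bound $R_\lambda$. The first part of the next lemma amounts to a bound on the sum of the level densities of a family without $a+1$ pairwise disjoint members. Inequalities of this kind are due to Frankl and Kupavskii \cite{FK}, and we claim no novelty for that part. We give a direct proof, because the second part needs a version for individual nodes.

\begin{lem}\label{lem:greedy}
Every allocation satisfies $R_1\le a$. If $\theta\le1/3$, then also $R_0\le a$.
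\end{lem}

\begin{IEEEproof}
List the nodes in order of response. This order is uniformly random, and $B$ is its shortest recovering prefix. Its shortest recovering suffix $B'$ has the same law as $B$.

Cut off blocks $B_1,\dots,B_a$ from the left. Each block is the shortest recovering prefix of what remains, or all that remains if there is no such prefix. Let $U$ be the set of nodes left at the end. Either $U$ is empty or all $a$ blocks are recovering. In both cases, $x(U)\le\theta<1$. So $U$ is a proper subset of $B'$.

Given the ordered blocks $B_1,\dots,B_{k-1}$, the remaining nodes are in uniformly random order. Hence $B_k$ has the same law as the block cut by the same rule from the right end of the remainder. That block is contained in $B'$. Therefore $\PP(i\in B_k)\le\PP(i\in B)$, and every node $i$ satisfies
\begin{equation}\label{eq:greedy}
1\le a\,\PP(i\in B)+\PP(i\in U).
\end{equation}
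Summing over $i$ gives $N\le(a+1)\E|B|-1$.

The variables $1-e^{-X_i}$ are independent and uniform on $[0,1]$, and their order statistics are independent of the order of the nodes. Consequently,
\[
\frac1{R_1+1}=\E[1-e^{-T}]=\frac{\E|B|}{N+1}\ge\frac1{a+1},
\]
which proves $R_1\le a$.

Now let $\theta\le1/3$. If $x_i>\theta$ for some $i$, then $i$ is never in $U$. By Lemma~\ref{lem:wald} and \eqref{eq:greedy}, $1/R\ge\PP(i\in B)\ge1/a$. Otherwise all $x_i\le\theta$, so that $x(B^-)\ge1-\theta\ge2\theta$. Then \eqref{eq:wald} with $z=x$ gives $R\le R\,\E x(B)\le m-\theta=a$.
\end{IEEEproof}

\begin{theo}\label{th:min}
Consider i.i.d.\ exponential waiting times of rate $\mu$, either access model, any real budget $m\ge1$, and any $N\ge\fl m$. Every allocation satisfies
\[
\mus(x)\le\mu\Big(q\fl m+\max\{q-\tfrac12,0\}\Big).
\]
If $q\le1/2$ or $\theta\le1/3$, then minimal spreading maximizes the service rate among all allocations, and the maximum is $\mu q\fl m$.
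\end{theo}

\begin{IEEEproof}
Let $\mu=1$ and $\lambda=(1-q)/q$. Corollary~\ref{cor:deadline} gives $\mus(x)\le qR_\lambda$. We bound $R_\lambda$ by Lemmas~\ref{lem:shape} and~\ref{lem:greedy}.

If $q\le1/2$, then $\lambda\ge1$ and $R_\lambda\le R_1\le a$. If $\theta\le1/3$, then $R_\lambda\le R_0\le a$. In both cases, minimal spreading attains the bound by \eqref{eq:rep}. Finally, if $q>1/2$, then $R_\lambda\le R_1+(1-\lambda)/2$, and $q(1-\lambda)/2=q-1/2$.
\end{IEEEproof}

Some condition on $q$ or $\theta$ is needed even for small budgets. Take $m=3/2$, $N\ge3$, $\mu=1$ and probabilistic access. Under $x^{(2)}$, two nonempty nodes have rate $2/3$ and three have rate $6/5$. Hence $\mus(x^{(2)})=2q^2-\frac45q^3$. This exceeds the replication rate $q$ exactly when $q>(5-\sqrt5)/4\approx0.69$.

\subsection{Optimality of Coded Spreading}
We now turn to $q>1/2$ and large budgets. We first evaluate the quasi-symmetric allocations. We then show that any allocation that nearly matches the best of them under full access is dominated, set by set, by one of them. For a positive integer $\alpha$, put
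\[
\gamma(\alpha)=\frac1\alpha\Big(\fl{\alpha\theta}-\frac{\alpha-1}2\Big).
\]

\begin{lem}\label{lem:quasi}
We have $\gamma(\alpha)\le\gamma(\ell)=\frac12-\frac1{2\ell}$. If $\ell\ge2$, equality holds only for $\alpha=\ell$. The full-access rate of $x^{(\alpha)}$ is at most $a+\gamma(\alpha)$. In both access models, uniformly in $q\ge1/2$,
\begin{equation}\label{eq:quasi}
\mus(x^{(\ell)})=qa+(2q-1)\gamma(\ell)+O(1/a).
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $b=\lceil\alpha(1-\theta)\rceil\ge1$, so that $\gamma(\alpha)=\frac12-\frac{2b-1}{2\alpha}$. For $\alpha=\ell$, we have $b=1$. In general, $1-\theta>1/(\ell+1)$ gives
\[
\alpha\le b(\ell+1)-1=(2b-1)\ell-(b-1)(\ell-1).
\]
The claims about $\gamma$ follow.

Suppose that $A$ contains $k$ nonempty nodes of $x^{(\alpha)}$, and put $y=k-(\alpha-1)/2$. If $k\ge\alpha$, then $\E T_A=\sum_{i=0}^{\alpha-1}1/(k-i)$, as in \cite{NSA}. Pairing the denominators symmetrically about $y$ gives
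\[
\frac y\alpha-\frac{(\alpha-1)^2}{4\alpha y}\le R(A)\le\frac y\alpha .
\]
For $k=\fl{m\alpha}$, the upper bound is $a+\gamma(\alpha)$.

If $k\ge\alpha$, then $y\ge(k+1)/2$. If $k<\alpha$, then $R(A)=0$ and $|y/\alpha|\le1/2$. In all cases, therefore, $|R(A)-y/\alpha|\le\alpha/(k+1)$. Take $\alpha=\ell$ and $A=\cA$. Then $k$ is hypergeometric or binomial. Its mean is $q(a\ell+\ell-1)\ge a\ell/2$, and its variance is at most its mean. Chebyshev's inequality gives $\E[\ell/(k+1)]=O(1/a)$. Since $\E[y/\ell]=qa+(2q-1)\gamma(\ell)$, we obtain \eqref{eq:quasi}.
\end{IEEEproof}

Fix $\theta$. Consider a sequence of allocations with budgets $m=a+\theta\to\infty$ and arbitrary numbers of nodes. Call it \emph{near-optimal} if $\liminf(R-a)\ge\gamma(\ell)$.

By \eqref{eq:wald}, $R\le R\,\E x(B)\le x(\cN)\le m$. So a near-optimal sequence eventually satisfies
\begin{equation}\label{eq:over}
m-2\le R\le x(\cN)\le m,\qquad \E[x(B)-1]\le2/m .
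\end{equation}
Also, $\E[RT]=1$, and $\E[(RT)^2]\le2$ by \eqref{eq:nbue}. By the Cauchy--Schwarz inequality, any sequence of events $\mathcal E$ satisfies
\begin{equation}\label{eq:ui}
\PP(\mathcal E)\to1\quad\Longrightarrow\quad\E[RT\,\I\{\mathcal E\}]\to1 .
\end{equation}

The last bound in \eqref{eq:over} says that very little surplus data is downloaded. This forces most of the budget into pieces of nearly the same size.

\begin{lem}\label{lem:conc}
Every near-optimal sequence has a subsequence along which the measures $\sigma_m=\sum_i(x_i/m)\,\delta_{x_i}$ converge weakly to the point mass at $1/\alpha$, for some positive integer $\alpha$.
\end{lem}

\begin{IEEEproof}
By \eqref{eq:over} and compactness, we may assume that $\sigma_m$ converges to a probability measure $\sigma$ on $[0,1]$. For fixed $s,t>0$,
\[
\E e^{-s\,x(S_{t/m})}=\prod_i\Big(1-(1-e^{-t/m})(1-e^{-sx_i})\Big)
\longrightarrow\exp\Big(-t\int\frac{1-e^{-sy}}y\,\sigma(dy)\Big),
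\]
where the integrand equals $s$ at $y=0$. So $x(S_{t/m})$ converges in law to a variable $Y_t$. This variable is $t\sigma(\{0\})$ plus the sum of the points of a Poisson process of intensity $t\sigma(dy)/y$ on $(0,1]$. Let $v$ be the largest point of the support of $\sigma$.

Suppose that $v=0$. Then $Y_t=t$. Whenever $x(S_{t/m})<1$, we have $S_{t/m}\subseteq B^-$. Taking $t<1$ close to $1$ shows that $x(B^-)\to1$ in probability. By \eqref{eq:wald} and \eqref{eq:ui}, $R-a\le\theta-\frac12+o(1)$. This contradicts near-optimality, since $\theta-\frac12<\frac12-\frac1{\ell+1}\le\gamma(\ell)$.

Thus $v>0$. Fix $0<h<v/2$. For some $c>0$ and all large $m$, at least $cm$ nodes have $x_i>v-h$. A non-recovering set contains at most $2/v$ of them. By \eqref{eq:rate},
\[
\E[x(B)-1]\ge\frac{h\,(cm-2/v)}m\int_0^\infty\PP\big(1-v+2h<x(S_{t/m})<1\big)\,dt .
\]
The left side tends to zero. Apply Fatou's lemma and the portmanteau theorem, and let $h\to0$ along a sequence. We obtain $\PP(1-v<Y_t<1)=0$ for almost every $t$.

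The support of $Y_t$ contains every number $t\sigma(\{0\})+y_1+\dots+y_k$, where $k\ge0$ and the $y_i$ are positive points of the support of $\sigma$. Indeed, for small $\varepsilon$, the Poisson points above $\varepsilon$ are with positive probability exactly $k$ points close to $y_1,\dots,y_k$. The other points are independent of these and have expected sum at most $t\varepsilon$. For almost every $t$, all these numbers must avoid $(1-v,1)$.

Taking $k=0$ gives $\sigma(\{0\})=0$. Next, the multiples of $v$ avoid $(1-v,1)$, so $v=1/\alpha$ for an integer $\alpha$. Finally, a support point $y\in(0,v)$ would give $(\alpha-1)v+y\in(1-v,1)$. Hence $\sigma=\delta_{1/\alpha}$.
\end{IEEEproof}

We now turn this approximate description into an exact one.

\begin{lem}\label{lem:exact}
For each $\theta\in[0,1)$, there are $\varepsilon>0$ and $a_0$ with the following property. Suppose that $a\ge a_0$ and that an allocation of budget $m=a+\theta$ has $R\ge a+\gamma(\ell)-\varepsilon$. Then there are an integer $\alpha$ with $\gamma(\alpha)=\gamma(\ell)$ and a set $G$ of $\fl{m\alpha}$ nodes such that every recovering set contains at least $\alpha$ nodes of $G$.
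\end{lem}

\begin{IEEEproof}
If not, there is a near-optimal sequence in which no term has the stated property. Pass to the subsequence of Lemma~\ref{lem:conc}, which fixes $\alpha$. Let $0<\eta\le1/(2\alpha+2)$ be a constant, to be chosen in terms of $\alpha$ and $\theta$. Below, $c_0$ and $C$ are positive constants that depend only on $\alpha$, and $C$ may change from line to line. All estimates hold for large $m$ with $\eta$ fixed.

\emph{Step 1: Rounding.} Define
\[
z_i=\fl{\alpha x_i+\eta},\qquad \rho_i=\alpha x_i-z_i\in[-\eta,1-\eta),
\qquad G=\{i:z_i=1\},\qquad H=\{i:z_i\ge2\}.
\]
Let $\rho^+,\rho^-$ be the positive and negative parts of $\rho$. Put $d^\pm=\rho^\pm(\cN)$ and $u=(d^++1)/m$. We have $\rho_i^+\le\alpha x_i$ and $(1-\eta)z_i\le\alpha x_i$. If $x_i$ is near $1/\alpha$, then $z_i=1$ and $\rho_i$ is near zero. So Lemma~\ref{lem:conc} gives
\[
|G|=(\alpha+o(1))m,\qquad |H|=o(m),\qquad d^+=o(m).
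\]
In particular, $z(S_{t/m}-i)$ is asymptotically Poisson with mean $\alpha t$, uniformly in $i$ and in $1\le t\le2$. Thus
\begin{equation}\label{eq:poisson}
\PP\big(z(S_{t/m}-i)=\alpha-1\big)\ge c_0\qquad(1\le t\le2).
\end{equation}
Any set with $z(S)\ge\alpha+1$ has $\alpha x(S)\ge(1-\eta)(\alpha+1)\ge\alpha+\frac12$. By \eqref{eq:over},
\begin{equation}\label{eq:pi}
\pi:=\PP(z(B)>\alpha)\le4\alpha/m .
\end{equation}

\emph{Step 2: There are few large nodes.} Let $i\in H$ and $1\le t\le2$. Note that $\E\rho^+(S_{t/m})\le td^+/m=o(1)$. By \eqref{eq:poisson}, with probability at least $c_0/2$ we have $i\notin S_{t/m}$, $z(S_{t/m})=\alpha-1$ and $\rho^+(S_{t/m})<1$. In that case $S_{t/m}$ is not recovering, and the response of $i$ would complete the service with $z(B)>\alpha$. Hence \eqref{eq:rate} gives
\begin{equation}\label{eq:H}
\pi\ge c_0|H|/(2m).
\end{equation}
By \eqref{eq:pi}, $|H|\le C$.

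\emph{Step 3: Little is rounded up.} We show that
\begin{equation}\label{eq:def}
d^-\le C\eta\,(d^++1).
\end{equation}
Call $S$ \emph{stalled} if $z(S)=\alpha$ and $x(S)<1$. From a stalled state, each of at least $|G|-\alpha$ nodes would complete the service with $z(B)=\alpha+1$. By \eqref{eq:rate} and \eqref{eq:pi},
\begin{equation}\label{eq:stall}
\int_0^\infty\PP(S_{t/m}\text{ is stalled})\,dt\le\frac{m\pi}{|G|-\alpha}\le\frac Cm .
\end{equation}
For $s>0$, let $D_s=\{i\in G:\rho_i<-su\}$. Put $\Lambda=4/c_0$.

For $i\in D_\Lambda$ and $1\le t\le2$, consider the event
\[
i\in S_{t/m},\qquad z(S_{t/m}-i)=\alpha-1,\qquad \rho^+(S_{t/m}-i)\le\Lambda u .
\]
The first condition has probability at least $1/(2m)$ and is independent of the other two. The third fails with probability at most $2/\Lambda=c_0/2$, by Markov's inequality. By \eqref{eq:poisson}, the event has probability at least $c_0/(4m)$. It implies that $S_{t/m}$ is stalled, and at most $\alpha$ of these events occur together. Thus \eqref{eq:stall} gives $|D_\Lambda|\le C$.

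Next, we claim that $|D_\eta|=o(m)$. Otherwise, $|D_\eta|/m$ is bounded away from zero along a subsequence. Let $\eta/4\le t\le\eta/2$. With probability bounded away from zero, exactly $\alpha$ nodes of $G\cup H$ respond by time $t/m$, all of them in $D_\eta$. Independently, with probability at least $1/2$, the nodes outside $G\cup H$ that respond by then have total $\rho$ at most $\eta u$. When both happen, $S_{t/m}$ is stalled. This contradicts \eqref{eq:stall}.

Nodes outside $G\cup H$ have $\rho_i\ge0$. Therefore
\[
d^-\le\eta\,(|H|+|D_\Lambda|)+\Lambda u|D_\eta|+\eta u|G|,
\]
which proves \eqref{eq:def}.

\emph{Step 4: A bound on the rate.} If $z(B)<\alpha$, then $\rho^+(B)\ge1$. Each $\rho_i^+$ is less than $1-\eta$, so in that case
\[
\sum_{i,k\in B,\ i\ne k}\rho_i^+\rho_k^+=\sum_{i\in B}\rho_i^+\big(\rho^+(B)-\rho_i^+\big)\ge\eta .
\]
Lemma~\ref{lem:wald} and Markov's inequality give $\PP(z(B)<\alpha)\le2(d^+/R)^2/\eta=o(u)$. Hence $\E z(B)\ge\alpha+\pi-o(u)$.

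Also, $\PP(B\cap H\ne\emptyset)\le|H|/R=o(1)$. So $z(B^-)\ge\alpha-1$ with probability tending to one. Now \eqref{eq:wald} and \eqref{eq:ui} yield
\begin{equation}\label{eq:main}
\alpha R+R\pi\le z(\cN)-\frac{\alpha-1}2+o(d^++1).
\end{equation}

\emph{Step 5: Integrality.} The budget constraint says that
\begin{equation}\label{eq:budget}
z(\cN)+d^+\le\alpha m+d^- .
\end{equation}
With $C$ as in \eqref{eq:def}, choose $\eta$ so small that
\[
C\eta\le1/4\qquad\text{and}\qquad C\eta\,(4\alpha+2)<\fl{\alpha\theta}+1-\alpha\theta .
\]
Combining \eqref{eq:def}, \eqref{eq:main}, \eqref{eq:budget} and $R\ge m-2$ gives $d^+\le2\alpha+(d^++1)/2$. Thus $d^++1\le4\alpha+2$. By \eqref{eq:def}, \eqref{eq:budget} and the choice of $\eta$,
\begin{equation}\label{eq:int}
z(\cN)+d^+<\fl{m\alpha}+1 .
\end{equation}
Since $z(\cN)$ is an integer, it is at most $\fl{m\alpha}$. Since $d^+$ is bounded, \eqref{eq:main} and near-optimality give
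\[
\alpha\big(\gamma(\ell)-\gamma(\alpha)\big)+\big(\fl{m\alpha}-z(\cN)\big)+R\pi\le o(1).
\]
All three terms are nonnegative. Hence $\gamma(\alpha)=\gamma(\ell)$, $m\pi\to0$, and eventually $z(\cN)=\fl{m\alpha}$. By \eqref{eq:H}, $H$ is eventually empty. Then $|G|=\fl{m\alpha}$, and \eqref{eq:int} gives $d^+<1$. Every recovering set $S$ now satisfies
\[
|S\cap G|=z(S)\ge\alpha x(S)-d^+>\alpha-1 .
\]
So the late terms of the subsequence have the stated property, a contradiction.
\end{IEEEproof}

\begin{theo}\label{th:coded}
For each $\theta\in[0,1)$, there is a constant $C_\theta>0$ such that the following holds for i.i.d.\ exponential waiting times of rate $\mu$ and either access model. Let $m=a+\theta$ with $a$ a positive integer, let $\ell=\fl{1/(1-\theta)}$, and let $N\ge\fl{m\ell}$. If $(2q-1)a\ge C_\theta$, then $x^{(\ell)}$ maximizes the service rate among all allocations, and
\[
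\max_x\mus(x)=\mu\Big[qa+\Big(q-\frac12\Big)\Big(1-\frac1\ell\Big)+O\Big(\frac1a\Big)\Big].
\]
If $\theta<1/2$ and $a\ge C_\theta$, then minimal spreading is optimal for every $q$.
\end{theo}

\begin{IEEEproof}
Let $\mu=1$ and $\lambda=(1-q)/q$. Take $\varepsilon$ and $a_0$ from Lemma~\ref{lem:exact}, and let $C_\theta\ge a_0$. Either hypothesis then implies $a\ge C_\theta\ge a_0$. The value of $\mus(x^{(\ell)})$ is given by \eqref{eq:quasi}, so only optimality needs proof.

First let $\theta<1/2$, so that $\ell=1$ and $\gamma(\ell)=0$. Suppose that an allocation has $R>a$. By Lemma~\ref{lem:exact}, each of its recovering sets is also recovering for a copy of some $x^{(\alpha)}$ with $\gamma(\alpha)=0$. Lemma~\ref{lem:quasi} then gives $R\le a$, a contradiction. So every allocation satisfies $\mus(x)\le qR_\lambda\le qR\le qa$, for every $q$.

Now let $\ell\ge2$ and $(2q-1)a\ge C_\theta$. Then $q>1/2$ and $0\le\lambda<1$. Suppose that $\mus(x)\ge\mus(x^{(\ell)})$. Since $\mus(x)\le qR$, \eqref{eq:quasi} gives $R\ge a/2$ if $C_\theta$ is large. Corollary~\ref{cor:deadline} and Lemma~\ref{lem:shape} then give
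\[
\mus(x)\le q\Big[(1-\lambda)R+\lambda R_1+\frac1{8a}\Big]
\le qa+(2q-1)(R-a)+\frac1{8a},
\]
where we used $R_1\le a$. Comparing with \eqref{eq:quasi}, we get
\[
R-a\ge\gamma(\ell)-O\Big(\frac1{(2q-1)a}\Big)\ge\gamma(\ell)-\varepsilon
\]
for $C_\theta$ large enough. So Lemma~\ref{lem:exact} applies, and $\alpha=\ell$ by Lemma~\ref{lem:quasi}. Every recovering set of $x$ is therefore recovering for the copy of $x^{(\ell)}$ placed on $G$. That copy serves every accessed set at least as fast as $x$ does. Both access models are symmetric in the nodes, so $\mus(x)\le\mus(x^{(\ell)})$.
\end{IEEEproof}

For example, let $\theta=3/4$, so that $\ell=4$. When $q\le1/2$, it is optimal to store $a$ replicas and leave the rest of the budget unused. When $q=0.9$, $a$ is large and $N\ge4a+3$, it is optimal to store a quarter of the file on each of $4a+3$ nodes. The gain over replication then tends to $0.3\mu$.

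In general, for any fixed $q>1/2$ and $\theta\ge1/2$, replication is strictly suboptimal once $a$ is large and $N\ge\fl{m\ell}$. So the threshold $1/2$ in Theorem~\ref{th:min} cannot be raised. Taking $\theta$ close to $1$ shows that the term $q-1/2$ in that theorem cannot be lowered either.

\section{Conclusion}\label{sec:conc}
For i.i.d.\ exponential waiting times, we showed that replication is optimal among all allocations and for all real budgets when $q\le1/2$. It is optimal for every $q$ when $\theta\le1/3$. For fixed $q$ and $\theta$, large budgets and enough nodes, the two theorems give a complete answer. Coding strictly helps if and only if $q>1/2$ and $\theta\ge1/2$, and in that case $x^{(\ell)}$ is optimal.

The constant $C_\theta$ comes from a compactness argument and is not explicit. For $q>1/2$ and $\theta>1/3$, we have not found the exact optimum outside the range of Theorem~\ref{th:coded}, in particular for small budgets or for fewer than $\fl{m\ell}$ nodes. There, Theorem~\ref{th:min} determines it only to within $\mu(q-1/2)$. It would be interesting to know whether the condition $\theta\le1/3$ can be replaced by $\theta<1/2$ for every budget.

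\end{document}
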